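\documentclass[12pt,english]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}

\renewcommand{\P}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\arccot}{arccot}

\title{Bayesian aggregation of many forecasts in the partial information framework}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We extend the two-forecaster formula of Ernst, Pemantle, Satop\"a\"a and Ungar to any number of forecasters, with both the amount of information and the overlap unknown. For a conjugate family of priors the aggregator has a closed form, which answers a question of those authors. For the flat prior we prove that its slope at a neutral consensus cannot be expressed by quadratures.
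\end{abstract}

\section{Introduction}\label{sec:intro}

A panel of experts asked for the probability of one event will return several numbers, and a decision maker must turn these into one. How to do so depends on how much the experts know and how much of it they share. The Gaussian partial information model of \cite{SPU,SJPU} describes both quantities, but a single round of forecasts is too little to estimate them. Ernst, Pemantle, Satop\"a\"a and Ungar \cite{EPSU} therefore averaged over the overlap. They found an explicit ``one-shot'' aggregator for two forecasters, each known to hold exactly half of the information. In \cite[\S 2]{EPSU} they asked whether a closed form exists for $N$ exchangeable forecasters when the amount of information is integrated out as well.

This letter shows that the answer depends on the prior. Our main result, Theorem~\ref{th:main}, gives such a closed form for every $N\ge2$ under a family of proper priors, and it contains the theorem of \cite{EPSU} as a special case. Theorem~\ref{th:flat} gives an obstruction for the flat prior, again for every $N\ge 2$.

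The rest of the introduction reviews the model and earlier work. \S\ref{sec:fixed} treats fixed parameters, \S\ref{sec:bayes} derives the Bayesian aggregator, \S\ref{sec:flat} studies the flat prior, and \S\ref{sec:comparison} works through an example.

\subsection{Forecast aggregation}

In the partial information framework, forecaster $i$ reports $p_i=\P(A\mid\mathcal F_i)$ for an event $A$ and a $\sigma$-field $\mathcal F_i$. Under any proper loss, the best function of the reports is the \emph{revealed aggregator}
$$g=\P(A\mid p_1,\dots,p_N).$$
Evaluating it requires a joint law for the event and the reports. A different line of work avoids choosing one and minimizes worst-case regret instead \cite{ABS,CPT}. Here we compute $g$ itself.

\subsection{Gaussian partial information model}

Let $\{X_B\}$ be white noise on $S=[0,1]$, so that $\Cov(X_B,X_{B'})=|B\cap B'|$, and let $A=\{X_S>0\}$. Forecaster $i$ observes the noise on a set $B_i$. We work with the compound symmetric structure
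$$|B_i|=\delta,\qquad |B_i\cap B_j|=\rho\quad(i\ne j),$$
in which $p_i=\Phi(X_{B_i}/\sqrt{1-\delta})$. Throughout, $\phi$ and $\Phi$ are the standard normal density and CDF.

A pair $(\delta,\rho)$ is \emph{coherent} if sets with these measures exist. The version of the model in \cite{SJPU} asks only that the covariance matrix of $(X_S,X_{B_1},\dots,X_{B_N})$ be positive semidefinite. We treat both versions.

\subsection{A Bayesian approach to both parameters}

The theorem of \cite{EPSU} concerns $N=2$, $\delta=1/2$ and a uniform prior on $\rho$. Its proof uses Plackett's formula \cite{Plackett}, and its denominator is related to the uniform correlation mixture computed in \cite{ZBGZ}. For larger panels, Satop\"a\"a \cite{Sat} developed a one-shot Bayesian aggregator that is evaluated numerically.

We combine two classical devices. The operator $-s^{-1}\partial_s$ raises the dimension of a normal scale mixture by two, as in Matheron's dimension walk \cite{Matheron}. This removes the dependence on $N$. The integral behind the inverse Gaussian CDF \cite[7.4.33]{AS} can then be applied twice in suitable coordinates, once for each parameter. The negative result rests on the work of Siegel \cite{Siegel} and Kolchin \cite{Kolchin} on Bessel functions.

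\section{Aggregation function for fixed parameters}\label{sec:fixed}

Put $z_i=\Phi^{-1}(p_i)$. The forecasts will enter only through
$$m=\frac1N\sum_{i=1}^N z_i,\qquad s=\Big(\frac{N-1}{N}\sum_{i=1}^N(z_i-m)^2\Big)^{1/2},\qquad x_\pm=m\pm s.$$
The numbers $x_\pm$ are the Laguerre--Samuelson bounds \cite{Samuelson} on the $z_i$. For $N=2$ they are the two probits themselves. For $0<\delta<1$ define
\begin{gather*}
\beta=\frac{\delta}{1-\delta},\qquad u=\frac{N-1}{N}\cdot\frac{\delta-\rho}{1-\delta},\qquad \theta=1-\frac u\delta,\\
v=\beta-u=\delta\theta+\delta\beta,\qquad d=\beta(1-u)-u=\beta\theta .
\end{gather*}
Given $\delta$, the parameter $\theta$ is an increasing affine function of $\rho$.

\subsection{The range of the parameters}

Let $J$ be the number of sets $B_i$ that cover a uniform point of $S$. Then $\E J=N\delta$ and $\E J(J-1)=N(N-1)\rho$. Conversely, any law for $J$ on $\{0,\dots,N\}$ is realized by giving each point to a uniformly chosen set of $J$ forecasters. The coherent pairs therefore form the polygon $\Pi_N$ with vertices
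$$\Big(\frac kN,\ \frac{k(k-1)}{N(N-1)}\Big),\qquad 0\le k\le N .$$
This is the symmetric section of the polytope in \cite[Proposition 3.3]{SPU}.

Since $\Var J=N^2\delta(1-\delta)\theta$, coherence is equivalent to
\begin{equation}\label{eq:range}
\frac{\{N\delta\}(1-\{N\delta\})}{N^2\delta(1-\delta)}\le\theta\le1,
\end{equation}
where braces denote the fractional part. The range $1/N\le\theta\le1$ is coherent for every $\delta$. It is the range $\delta^2\le\rho\le\delta$, which runs from independent sets to identical sets.

\subsection{Computing the likelihood and $g$}

The last factor in \eqref{eq:f} below is the fixed-parameter aggregator of \cite[\S5]{SPU}. We need the likelihood along with it.

\begin{proposition}\label{pr:fixed}
Let $\delta,\theta\in(0,1)$. The measure $\P(z\in\cdot\,,A)$ has density $C_N\,u^{1-N/2}f(m,s)$, where $C_N$ depends only on $N$ and
\begin{align}
f(m,s)&=\frac{\phi(s/\sqrt u)}{\sqrt u}\,\frac{\phi(m/\sqrt v)}{\sqrt v}\,\Phi\Big(\frac{\beta m}{\sqrt{vd}}\Big)\label{eq:f}\\
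&=\frac{\phi(s/\sqrt u)}{\sqrt u}\sqrt{\frac{1-\delta}{\delta\theta}}\int_0^\infty\phi\big(\ell\sqrt{1-\delta}\big)\,\phi\Big(\frac{m-\delta\ell}{\sqrt{\delta\theta}}\Big)\,d\ell .\label{eq:f2}
\end{align}
The same holds for $A^c$ with $f(-m,s)$ in place of $f(m,s)$.
\end{proposition}

\noindent{\sc Proof:}
Let $Y=X_S/\sqrt{1-\delta}$. By symmetry, the vector $(z_i-m)_i$ is uncorrelated with $(Y,m)$ and hence independent of it. It is a spherical Gaussian in $N-1$ dimensions with variance $(\delta-\rho)/(1-\delta)=Nu/(N-1)$ in each direction. Its density is therefore a constant times $u^{-(N-1)/2}\phi(s/\sqrt u)$.

Next, $\Var Y=1+\beta$, $\Cov(Y,m)=\beta$ and $\Var m=v$. It follows that
$$Y\mid m\sim\mathcal N(\beta m/v,\ d/v),\qquad m\mid Y\sim\mathcal N(\delta Y,\ \delta\theta).$$
Integrating these two factorizations of the density of $(Y,m)$ over $Y>0$ gives \eqref{eq:f} and \eqref{eq:f2}. Changing the sign of the noise gives the last claim. $\hfill\Box$

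\medskip
The covariance matrix of $(Y,m)$ has determinant $d$. So the same decomposition shows that the semidefinite range is $u,d\ge0$, that is, $0\le\theta\le1$.

\section{Bayesian model}\label{sec:bayes}

Fix $\theta_0\in[0,1)$ and a probability measure $\nu$ on $(0,1)$. We consider the priors proportional to
\begin{equation}\label{eq:prior}
u^{a}e^{-b/(2u)}\,\nu(d\delta)\,d\theta,\qquad 0<\delta<1,\quad\theta_0<\theta<1,
\end{equation}
where $u=\delta(1-\theta)$, $b\ge0$, and the total mass is finite. The first two factors form the conjugate weight for the variance $u$. When $a=b=0$, the overlap is uniform given $\delta$.

Our main choice of $\nu$ is the arcsine law, with density $1/(\pi\sqrt{\delta(1-\delta)})$, which is the Jeffreys prior for a proportion. With this choice \eqref{eq:prior} has finite mass whenever $a>-1/2$ or $b>0$.

Let $\Phi_2(\cdot,\cdot\,;\varrho)$ be the standard bivariate normal CDF with correlation $\varrho$, and write
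$$\Psi(x,y,h)=\int_0^\infty\phi(\ell-x)\,\Phi(y+h\ell)\,d\ell=\Phi_2\Big(x,\frac{y+hx}{\sqrt{1+h^2}};\frac{h}{\sqrt{1+h^2}}\Big).$$
For $\theta_0>0$ and $\eps=\pm1$, set
$$r=\sqrt{\frac{1-\theta_0}{\theta_0}},\quad \kappa=\sqrt{\frac{m^2}{\theta_0}+\frac{s^2}{1-\theta_0}},\quad \mu_\eps=\eps rm-\frac sr,\quad y_\eps=\frac m{\theta_0}-\eps r\kappa .$$
Finally, let $D=-s^{-1}\partial_s$.

\begin{theorem}\label{th:main}
Let $N\ge2$, and suppose that $n=N/2-2-a$ is a nonnegative integer. Under the prior \eqref{eq:prior}, the revealed aggregator for $s>0$ is
\begin{equation}\label{eq:main}
g=\frac{(D^nF)(m,t)}{(D^nF)(m,t)+(D^nF)(-m,t)},\qquad t=\sqrt{s^2+b},
\end{equation}
where $F=F(m,s)$ is as follows, extended by continuity to $|m|=s$.
\begin{enumerate}
\item[(i)] If $\nu$ is the arcsine law and $\theta_0>0$, then
$$F=\sum_{\eps=\pm1}\left[\frac{\Psi(x_\eps,\mu_\eps,-\eps r)}{s\,x_\eps^2}+\frac{r\,e^{y_\eps^2/2}\,\Psi(y_\eps,-\kappa,\eps r)}{\kappa\,\big(s^2-(y_\eps-m)^2\big)}\right].$$

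\item[(ii)] If $\nu$ is the arcsine law and $\theta_0=0$, then
$$F=\begin{cases}\dfrac{\Phi(x_-)}{s\,x_-^2}&m\le0,\\[2.5ex]
\dfrac{\Phi(-s)-\Lambda}{s\,x_-^2}+\dfrac{\Phi(x_+)-\Phi(s)+\Lambda}{s\,x_+^2}&m>0,\end{cases}$$
where $\Lambda=\phi(s)\Phi(-w)/\phi(w)$ and $w=(m^2+s^2)/(2m)$.

\item[(iii)] If $\nu$ is the point mass at $\delta$, then $F=F_\delta$, where, with $\tau=1/\delta-1$ and $m^+=\max\{m,0\}$,
$$F_\delta=\frac1s\sum_{\eps=\pm1}e^{-\tau x_\eps^2/2}\,\Psi\big(x_\eps,\mu_\eps/\sqrt\delta,-\eps r\sqrt\delta\big)$$
for $\theta_0>0$, and
$$F_\delta=\frac1s\Big[e^{-\tau x_-^2/2}\,\Phi\big(x_--\tfrac{m^+}\delta\big)+e^{-\tau x_+^2/2}\Big(\Phi(x_+)-\Phi\big(x_+-\tfrac{m^+}\delta\big)\Big)\Big]$$
for $\theta_0=0$.
\end{enumerate}
Moreover, suppose that $\delta=1/2$ and that $\theta$ has prior density $\frac N2(1-\theta)^{N/2-1}$ on $(0,1)$. Then, with $p=\Phi(x_-)$ and $q=\Phi(x_+)$,
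\begin{equation}\label{eq:two}
g=\begin{cases}\dfrac{p}{2(1-q)}&p+q\le1,\\[2ex]\dfrac{q-(1-2p)}{2p}&p+q\ge1.\end{cases}
\end{equation}
\end{theorem}

For $N=2$ the last prior is uniform and $p,q$ are the two forecasts in increasing order, so \eqref{eq:two} is Theorem~1 of \cite{EPSU}.

Parts (i) and (ii) integrate out both parameters. With $\theta_0=1/N$, the prior in (i) is supported on the coherent region $\delta^2\le\rho\le\delta$. The prior in (ii) has full support in the semidefinite model. Proper priors are available for every panel size:
\begin{itemize}
\item for even $N\ge4$, take $a=b=0$, so that $\delta$ is arcsine and the overlap is uniform;
\item for odd $N\ge5$, take $a=1/2$ and $b=0$;
\item for any $N\ge2$, take $a=N/2-2$ and $b>0$, in which case no differentiation is needed.
\end{itemize}
In (iii), taking $\theta_0$ from \eqref{eq:range} covers the entire coherent range for any known $\delta$.

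\medskip
\noindent{\sc Proof:}
Define
$$G(m,s)=\int\!\!\int_{\theta_0}^1u^{-1}f(m,s)\,d\theta\,\nu(d\delta).$$
Since $v\ge\delta\theta\ge u\theta$, formula \eqref{eq:f} gives $u^{-j}f\le u^{-j-1}e^{-s^2/(2u)}\theta^{-1/2}$. For $s$ bounded away from $0$, this is at most a constant times $\theta^{-1/2}$. So $G$ is finite and continuous, and it may be differentiated in $s$ under the integral.

By \eqref{eq:f}, $Df=u^{-1}f$ and $e^{-b/(2u)}f(m,s)=f(m,t)$. As $a+1-N/2=-n-1$, we obtain
$$\int\!\!\int_{\theta_0}^1 u^{1-N/2}f(m,s)\,u^ae^{-b/(2u)}\,d\theta\,\nu(d\delta)=(D^nG)(m,t).$$
Proposition~\ref{pr:fixed} and Bayes' rule now give \eqref{eq:main} with $G$ in place of $F$. It remains to show that $G$ is a constant multiple of $F$. We integrate first over $\theta$ and then over $\delta$.

\subsection{Computation of the integral over the overlap}

Suppose first that $\theta_0>0$. Fix $\delta$ and $\ell$, and put
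$$\eta=\frac{m-\delta\ell}{\sqrt\delta},\qquad\zeta=\frac s{\sqrt\delta},\qquad\xi=\sqrt{\frac\theta{1-\theta}} .$$
Because $1/\theta=1+\xi^{-2}$ and $1/(1-\theta)=1+\xi^2$, both choices of $\eps=\pm1$ satisfy
$$H:=\phi\Big(\frac\eta{\sqrt\theta}\Big)\phi\Big(\frac\zeta{\sqrt{1-\theta}}\Big)=\phi(\zeta+\eps\eta)\,\phi\Big(\frac{\eps\eta}\xi-\zeta\xi\Big).$$
Consequently
$$-\frac{\partial}{\partial\xi}\sum_\eps\phi(\zeta+\eps\eta)\,\Phi\Big(\frac{\eps\eta}\xi-\zeta\xi\Big)=\sum_\eps\Big(\zeta+\frac{\eps\eta}{\xi^2}\Big)H=2\zeta H .$$
We have $2\,d\xi=\theta^{-1/2}(1-\theta)^{-3/2}d\theta$, and $\xi$ runs from $1/r$ to $\infty$. Hence
\begin{equation}\label{eq:theta}
\int_{\theta_0}^1\frac{H\,d\theta}{\theta^{1/2}(1-\theta)^{3/2}}=\frac1\zeta\sum_\eps\phi(\zeta+\eps\eta)\,\Phi\Big(\frac{\mu_\eps}{\sqrt\delta}-\eps r\sqrt\delta\,\ell\Big).
\end{equation}
Since $\zeta+\eps\eta=\eps(x_\eps-\delta\ell)/\sqrt\delta$, completing the square gives
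$$\phi\big(\ell\sqrt{1-\delta}\big)\,\phi(\zeta+\eps\eta)=(2\pi)^{-1/2}e^{-\tau x_\eps^2/2}\,\phi(\ell-x_\eps).$$
Multiply \eqref{eq:theta} by $\delta^{-2}\sqrt{1-\delta}\,\phi(\ell\sqrt{1-\delta})$ and integrate over $\ell>0$. By \eqref{eq:f2} and Tonelli's theorem,
\begin{equation}\label{eq:Fdelta}
\int_{\theta_0}^1u^{-1}f\,d\theta=\sqrt{\frac{1-\delta}{2\pi\delta^3}}\;F_\delta .
\end{equation}

As $\theta_0\downarrow0$, the last factor in \eqref{eq:theta} tends to the indicator of $\eps(m-\delta\ell)>0$ for almost every $\ell$. Monotone convergence on the left and dominated convergence on the right extend \eqref{eq:Fdelta} to $\theta_0=0$. This proves (iii).

For \eqref{eq:two}, take $\delta=1/2$ and $\theta_0=0$. The prior density cancels the factor $u^{1-N/2}$ in Proposition~\ref{pr:fixed}, so we need $\int_0^1f\,d\theta$. Let
$$M(m,s)=\begin{cases}p^2/2&m\le0,\\ p(1-q)-(1-q)^2/2&m\ge0.\end{cases}$$
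Then $s\,DM$ equals $\phi(x_-)p$ in the first case and $\phi(x_-)(1-q)+\phi(x_+)(p+q-1)$ in the second. Using $x_\pm-2m=-x_\mp$, we see that $DM=F_{1/2}/\sqrt{2\pi}$.

By \eqref{eq:Fdelta}, the functions $\int_0^1f\,d\theta$ and $2M$ have the same derivative in $s$. Both vanish as $s\to\infty$, so they are equal. Changing the sign of $m$ replaces $(p,q)$ by $(1-q,1-p)$, whence $M(m,s)+M(-m,s)=p(1-q)$. Dividing $M$ by this sum gives \eqref{eq:two}, because $m\le0$ exactly when $p+q\le1$.

\subsection{Computation of the integral over the amount of information}

Now let $\nu$ be the arcsine law. Its density times the square root in \eqref{eq:Fdelta} is a constant multiple of $\delta^{-2}$. Substituting $\omega=1/\delta$, we see that it suffices to prove
\begin{equation}\label{eq:omega}
F=\frac12\int_1^\infty F_{1/\omega}\,d\omega\qquad\text{for }|m|\ne s .
\end{equation}

Consider (i). Fix $\eps$, write $x=x_\eps$ and $\mu=\mu_\eps$, and note that $\mu^2+x^2=\kappa^2$. For real $h$ and $\sigma=\pm1$,
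\begin{gather*}
e^{-x^2\xi^2/2}\,\phi\Big(\mu\xi+\frac h\xi\Big)=e^{(\sigma\kappa-\mu)h}\,\phi\Big(\kappa\xi+\frac{\sigma h}\xi\Big),\\
\mu-\frac h{\xi^2}=\sum_{\sigma=\pm1}\frac{\mu+\sigma\kappa}{2\kappa}\Big(\kappa-\frac{\sigma h}{\xi^2}\Big).
\end{gather*}
Putting $\omega=\xi^2$, integrating by parts and using these identities, we get
\begin{align}
&\frac{x^2}2\int_1^\infty e^{-x^2(\omega-1)/2}\,\Phi\Big(\mu\sqrt\omega+\frac h{\sqrt\omega}\Big)\,d\omega\nonumber\\
&\quad=\Phi(\mu+h)+e^{x^2/2}\int_1^\infty e^{-x^2\xi^2/2}\,\phi\Big(\mu\xi+\frac h\xi\Big)\Big(\mu-\frac h{\xi^2}\Big)\,d\xi\nonumber\\
&\quad=\Phi(\mu+h)+e^{x^2/2}\sum_{\sigma=\pm1}\frac{\mu+\sigma\kappa}{2\kappa}\,e^{(\sigma\kappa-\mu)h}\,\Phi(-\kappa-\sigma h).\label{eq:parts}
\end{align}

Set $h=-\eps r\ell$, multiply by $\phi(\ell-x)/(sx^2)$, integrate over $\ell>0$, and sum over $\eps$. The left side becomes the right side of \eqref{eq:omega}. The term $\Phi(\mu+h)$ produces the first summand in (i).

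For the other terms let $\iota=\sigma\eps$. Direct substitution gives
$$x_\eps-\eps r(\sigma\kappa-\mu_\eps)=y_\iota,\qquad r(\sigma\kappa-\mu_\eps)=s+\eps(m-y_\iota).$$
The second quantity is nonzero because $x^2=(\sigma\kappa-\mu)(\sigma\kappa+\mu)\neq0$. The first identity shows that
$$e^{x^2/2}\,\phi(\ell-x)\,e^{(\sigma\kappa-\mu)h}=e^{y_\iota^2/2}\,\phi(\ell-y_\iota).$$
So the term of \eqref{eq:parts} indexed by $(\eps,\sigma)$ contributes
$$\frac{r\,e^{y_\iota^2/2}\,\Psi(y_\iota,-\kappa,\iota r)}{2s\kappa\,\big(s+\eps(m-y_\iota)\big)} .$$
Summing over $\eps$ with $\iota$ fixed gives the second summand in (i).

Consider (ii). For $m\le0$, the integral in \eqref{eq:omega} is immediate. For $m>0$ and $x=x_\pm$, integrate by parts and put $\xi=m(\omega-1)$ to get
$$\frac{x^2}2\int_1^\infty e^{-x^2(\omega-1)/2}\,\Phi(x-m\omega)\,d\omega=\Phi(x-m)-\int_0^\infty e^{-x^2\xi/(2m)}\phi(\xi+m-x)\,d\xi .$$
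For both signs $m-x+x^2/(2m)=w$, so the last integral equals $\phi(s)\int_0^\infty e^{-\xi^2/2-w\xi}\,d\xi=\Lambda$. Substituting into \eqref{eq:omega} gives (ii). $\hfill\Box$

\section{The flat prior}\label{sec:flat}

We next ask whether the uniform distribution on $\Pi_N$ also leads to a formula. A \emph{Liouvillian extension} of a differential field of meromorphic germs is obtained by finitely many adjunctions of integrals and exponentials of integrals. A germ is \emph{Liouvillian over} that field if it lies in such an extension. When no field is named, we mean the rational functions.

In two variables, the \emph{closed forms} at a point are the smallest ring of analytic germs there that contains $m$, $s$ and the constants and is closed under three operations:
\begin{itemize}
\item exponentiation;
\item division, whenever the quotient is analytic;
\item recovering a function from its two partial derivatives.
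\end{itemize}
This allows logarithms, radicals and $\Phi$. By Plackett's formula it also allows nondegenerate normal CDFs of any dimension. At each point of the line $m=0$, $s>0$, the aggregators in (i), (iii) and \eqref{eq:two} agree with a closed form on each side of the line.

\begin{theorem}\label{th:flat}
Let $N\ge2$. Let $(\delta,\rho)$ be uniform on $\Pi_N$, or more generally have a polynomial density that is positive on the closed polygon. Then the function $s\mapsto\partial_mg(0,s)$ is not Liouvillian near any $s_0>0$. Consequently, $g$ does not agree with a closed form at $(0,s_0)$ on either side of the line $m=0$.
\end{theorem}

The second assertion does not cover expressions that are singular along the whole line $m=0$, such as $\Lambda$ in (ii). The first assertion still separates the flat prior from that case: since $\Lambda=2m\phi(s)/s^2+o(m)$, the slope in (ii) is Liouvillian.

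For a finite set $\Gamma$ of positive numbers, let $E_\Gamma$ be the differential field generated over $\C(\lambda)$ by the modified Bessel functions $I_0(\gamma\lambda)$ and $K_0(\gamma\lambda)$, $\gamma\in\Gamma$. These span the solutions of
\begin{equation}\label{eq:bessel}
\lambda Z''+Z'-\gamma^2\lambda Z=0 .
\end{equation}
The next lemma goes back to \cite{Siegel,Kolchin}, and we recall the argument.

\begin{lemma}\label{le:bessel}
Let $Z$ solve \eqref{eq:bessel} for some positive $\gamma\notin\Gamma$, and let $r_0,r_1\in\C(\lambda)$. If $r_0Z+r_1Z'$ is Liouvillian over $E_\Gamma$, then it is zero.
\end{lemma}

\noindent{\sc Proof:}
Each equation \eqref{eq:bessel} has differential Galois group $SL_2(\C)$ \cite[Appendix]{Kolchin}. The group of $E_{\Gamma\cup\{\gamma\}}$ is thus a closed subgroup of a product of copies of $SL_2(\C)$ that projects onto each factor. By the Goursat--Kolchin theorem \cite{Kolchin}, it is the whole product unless two coordinates have equal squared traces throughout the group.

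The formal solutions at infinity with parameter $\gamma'$ have exponential parts $e^{\pm\gamma'\lambda}$. So the exponential torus, which is a subgroup of the Galois group \cite[Chapters 3 and 8]{vdPS}, has an element with trace $2\cosh\gamma'$ in each coordinate $\gamma'$. These traces are positive and distinct, so the group is the whole product.

The equation for $\gamma$ therefore has group $SL_2(\C)$ over $E_\Gamma$. Adjoining an integral or the exponential of an integral replaces the group by a normal subgroup with abelian quotient. Hence the group remains $SL_2(\C)$ over any Liouvillian extension. Its element $-I$ fixes that extension and negates $r_0Z+r_1Z'$. $\hfill\Box$

\medskip
\noindent{\sc Proof of Theorem~\ref{th:flat}:}
Expand a closed form at $(0,s_0)$ in powers of $m$. Every coefficient is a Liouvillian function of $s$, since this property is preserved by the ring operations and by the three operations above. So the second assertion follows from the first.

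We use the coordinates $(u,\beta)$. Since
$$\delta=1-\frac1{1+\beta},\qquad \delta-\rho=\frac{Nu}{(N-1)(1+\beta)},$$
the Jacobian is a constant times $(1+\beta)^{-3}$. The prior density is thus a finite sum $W=\sum_{j\ge3}W_j(u)(1+\beta)^{-j}$ with polynomials $W_j$.

Put $u_k=k/N$. The change of coordinates is projective. It sends the $k$th vertex of $\Pi_N$ to $(u_k,u_k/(1-u_k))$ for $k<N$, and the last vertex to infinity. The polygon becomes the region $0<u<u_{N-1}$, $\beta>\beta_0(u)$, where
$$\beta_0(u)=\frac{u-u_ku_{k+1}}{(1-u_k)(1-u_{k+1})}\qquad\text{for }u_k\le u\le u_{k+1},\quad 0\le k\le N-2 .$$
Let $c=1/u$ and $c_k=N/k$. Let $U_0=[N,\infty)$ and $U_k=[c_{k+1},c_k]$ for $1\le k\le N-2$. On the $k$th edge, $d$ equals
$$d_k=\frac{(u-u_k)(u_{k+1}-u)}{(1-u_k)(1-u_{k+1})},$$
and $cv$ equals a polynomial $\ell_k(c)$ that is positive on $U_k$. Here $\ell_0$ is constant, while for $k\ge1$ the polynomial $\ell_k$ is linear with root $c_k+c_{k+1}-1$.

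Set $\lambda=s^2/2$, and let $P(\lambda)$ and $Q(\lambda)$ be the Laplace transforms over $c>c_{N-1}$ of
$$h_P(c)=c^{(N-5)/2}\int_{\beta_0}^\infty\frac{W\beta}{v\sqrt d}\,d\beta,\qquad h_Q(c)=c^{(N-5)/2}\int_{\beta_0}^\infty\frac{W}{\sqrt v}\,d\beta .$$
The substitutions below show that both inner integrals are bounded. Proposition~\ref{pr:fixed}, the bound $|\Phi(x)-\frac12|\le\phi(0)|x|$ and dominated convergence give
$$\partial_mg(0,s)=\phi(0)\,P(\lambda)/Q(\lambda).$$
Take $\Gamma=\emptyset$ for even $N$, and
$$\Gamma=\{\tfrac12\}\cup\{\tfrac12(c_k+c_{k+1}-1):1\le k\le N-2\}$$
for odd $N$. We will show that $Q$ is Liouvillian over $E_\Gamma$ and that $P$ is not. This suffices, because being Liouvillian in $s$ and in $\lambda$ are equivalent.

\subsection{Analysis of the denominator}

Fix $k$. Call a smooth function $h$ of polynomial growth on $U_k$ \emph{tame} if $\hat h(\lambda)=\int_{U_k}e^{-\lambda c}h(c)\,dc$ is Liouvillian over $E_\Gamma$. We use two observations.

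(a) \emph{If $h$ is tame and $R$ is rational with no pole on $U_k$, then $Rh$ is tame.} Multiplying by $c$ applies $-\partial_\lambda$ to the transform. Dividing by $c-\alpha$ amounts to solving a first-order linear equation.

(b) \emph{Let $V$ be a polynomial, positive on $U_k$, that either has degree at most one or is a constant multiple of $c(c-2\alpha)$ with $|\alpha|\in\Gamma$. If $T$ is smooth and bounded and $\sqrt V\,T'$ is tame, then $h=T/\sqrt V$ is tame.}

To see this, note that $(Vh)'-\frac12V'h=\sqrt V\,T'$. Taking transforms, with exponential boundary terms, shows that
$$\lambda V(-\partial_\lambda)\hat h-\tfrac12V'(-\partial_\lambda)\hat h$$
is Liouvillian over $E_\Gamma$. If $\deg V\le1$, this operator has order at most one and the claim follows. Otherwise, writing $\hat h=e^{-\alpha\lambda}Z$ turns the expression into a multiple of $e^{-\alpha\lambda}(\lambda Z''+Z'-\alpha^2\lambda Z)$. The homogeneous solutions lie in $E_\Gamma$, so variation of parameters proves (b).

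Let $e=0$ for even $N$ and $e=1$ for odd $N$. The substitution $v=(1+u)y^2$ gives, on $U_k$,
$$h_Q=\sum_j\frac{R_j(c)\,T_j(c)}{\sqrt{c^e(1+c)}},\qquad T_j=\int_{y_0}^\infty\frac{dy}{(1+y^2)^j},\qquad y_0^2=\frac{\ell_k(c)}{1+c},$$
where the $R_j$ are rational with no pole on $U_k$. By (b) with $T=1$ and $V=c^e\ell_k$, the function $(c^e\ell_k)^{-1/2}$ is tame. By (a), so is
$$\sqrt{c^e(1+c)}\;T_j'=-\frac{c^e(1+c)\,(y_0^2)'}{2(1+y_0^2)^j}\,(c^e\ell_k)^{-1/2}.$$
Applying (b) with $V=c^e(1+c)$, and then (a), shows that $h_Q$ is tame. Summing over $k$, we conclude that $Q$ is Liouvillian over $E_\Gamma$.

\subsection{Analysis of the numerator}

The idea is to isolate one edge of the polygon with a differential operator. The substitution $d=y^2$ gives, on $U_k$,
\begin{gather*}
h_P=c^{(N-5)/2}\int_{\sqrt{d_k}}^\infty R(u,y)\,dy,\\
R(u,y)=2\,\frac{y^2+u}{y^2+u^2}\sum_j\frac{W_j(u)(1-u)^{j-1}}{(1+y^2)^j}.
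\end{gather*}
By partial fractions in $y^2$, the integral equals
\begin{equation}\label{eq:arccot}
A_1\arccot\sqrt{d_k}+A_2\arccot\big(\sqrt{d_k}/u\big)+A_{3,k}\sqrt{d_k},
\end{equation}
where the coefficients are rational in $u$ and $A_1,A_2$ do not depend on $k$.

The function \eqref{eq:arccot} is not rational. Indeed, as $u\uparrow u_{k+1}$ it differs from the smooth function $\int_0^\infty R\,dy$ by a term asymptotic to $-R(u_{k+1},0)\sqrt{d_k}$. Here $d_k$ has a simple zero, and $R(u_{k+1},0)>0$ because the prior density is positive at the vertex.

Let $\psi_k=c^{(N-5)/2}\sqrt{d_k}$. Let $L_0$ be the monic differential operator in $c$ whose kernel is spanned by $c^{(N-5)/2}A_1$ and $c^{(N-5)/2}A_2$. Its coefficients are rational. Both arccotangents in \eqref{eq:arccot} have derivatives that are rational multiples of $\sqrt{d_k}$, so $L_0h_P$ is a rational multiple of $\psi_k$ on $U_k$. This multiple is nonzero, since \eqref{eq:arccot} is not rational.

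Any nonzero rational multiple $\psi$ of $\psi_l$ is killed by $\partial_c-\psi'/\psi$, which has rational coefficients. For $k\ne l$, this operator sends nonzero rational multiples of $\psi_k$ to nonzero rational multiples of $\psi_k$, because $\psi_k$ and $\psi_l$ have different branch points. We may therefore kill $L_0h_P$ on all intervals but one, in turn, leaving it nonzero on the last. For the surviving interval $U$ and an associated quadratic $V$, we choose
$$\begin{array}{lll}
U=U_0,&V=c(c-N)&\text{for even }N,\\[.5ex]
U=U_{N-2},&V=(c-c_{N-1})(c_{N-2}-c)&\text{for odd }N.
\end{array}$$
In each case the surviving $\psi_k$ is a rational multiple of $V^{-1/2}$.

After multiplying on the left by a polynomial, we obtain an operator $L=\sum_i\partial_c^{\,i}\circ b_i(c)$ such that
$$Lh_P=B(c)\,V^{-1/2}\,\mathbf 1_U .$$
Here $B$ is a nonzero polynomial, and the $b_i$ are polynomials vanishing to as high an order as we wish at $c_1,\dots,c_{N-1}$. By \eqref{eq:arccot}, the derivatives of $h_P$ have at most power growth at these points and at infinity. Integration by parts therefore has no boundary terms, and
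\begin{equation}\label{eq:P}
\sum_i\lambda^ib_i(-\partial_\lambda)P=B(-\partial_\lambda)\int_Ue^{-\lambda c}\,V^{-1/2}\,dc .
\end{equation}

For even $N$ the last integral is $e^{-\alpha\lambda}K_0(\gamma\lambda)$ with $\alpha=\gamma=N/2$. For odd $N$ it is $\pi e^{-\alpha\lambda}I_0(\gamma\lambda)$, where $\alpha$ is the midpoint of $U$ and
$$\gamma=\frac{c_{N-2}-c_{N-1}}2=\frac{N}{2(N-1)(N-2)} .$$
In both cases $\gamma\notin\Gamma$. For odd $N$ this holds because $N\ne(N-1)(N-2)$ and $c_k+c_{k+1}-1>c_{N-2}>2\gamma$.

By \eqref{eq:bessel}, the right side of \eqref{eq:P} has the form $e^{-\alpha\lambda}(r_0Z+r_1Z')$ with $Z,r_0,r_1$ as in Lemma~\ref{le:bessel}. It is nonzero, because the Laplace transform is injective. By the lemma it is not Liouvillian over $E_\Gamma$, and hence neither is $P$. $\hfill\Box$

\section{Comparison of aggregators on hypothetical data}\label{sec:comparison}

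The formulas are shortest for four forecasters with uniform overlap, where $a=b=n=0$. For $m>0$, part (ii) of Theorem~\ref{th:main} reads
$$1-g=\frac{\Phi(-m-s)}{\Phi(-s)+\Lambda+\big(\frac{m+s}{m-s}\big)^2\big(\Phi(-s)-\Lambda\big)} .$$
If instead $\delta=1/2$ is known, the whole range $0\le\theta\le1$ is coherent, and part (iii) gives
$$1-g=\frac{\phi(x_+)\Phi(-x_+)}{\phi(x_-)\Phi(-x_+)+\phi(x_+)\Phi(x_-)} .$$

Suppose the four reports are $0.6$, $0.7$, $0.7$ and $0.8$, so that $m\approx0.536$ and $s\approx0.361$. The aggregates, to three decimals, are as follows.

\begin{center}
\begin{tabular}{|l|c|}
\hline
Average & $0.700$\\ \hline
Probit average $\Phi(m)$ & $0.704$\\ \hline
Bayesian, $\delta$ arcsine, $\rho$ uniform on $[\delta^2,\delta]$ & $0.775$\\ \hline
Bayesian, $\delta=1/2$, $\rho$ uniform on the coherent range & $0.780$\\ \hline
Bayesian, $\delta$ arcsine, $\rho$ uniform on the semidefinite range & $0.793$\\ \hline
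Fixed parameters $\delta=1/2$, $\rho=1/4$ & $0.912$\\ \hline
Sum of log odds & $0.970$\\ \hline
\end{tabular}
\end{center}

The three Bayesian values are close to one another. They are more extreme than the averages, but much less so than the last two rules, which fix the dependence between forecasters in advance. The spread of the reports explains the difference. Under the fixed parameters, $\E s^2=(N-1)u=9/8$, whereas the observed value is about $0.13$. The Bayesian aggregators treat this close agreement as evidence that each forecaster adds little to what the others know.

\end{document}
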